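# Time splitting forgets the sign of the boundary feedback: input-to-state stability of split linear hyperbolic balance laws with constant speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear hyperbolic system of balance laws with constant speeds, reflecting boundary feedback $K$ and boundary disturbances is split into a transport step, which is solved exactly, and a source step. We ask when the split system is input-to-state stable (ISS) in $L^2$, uniformly for small time steps. At every step size, the feedbacks $K$ and $-K$ are shown to give the same operator norms. As a result, a stable system can become unstable for all sufficiently small steps. For $2\times2$ systems with a transcendental ratio of speeds, uniform ISS is equivalent to stability under zero feedback together with an explicit frequency inequality. For $2\times2$ systems with non-zero gains whose two coupling coefficients have a positive product, we determine exactly when the usual sufficient Lyapunov conditions become necessary after splitting. For gains of opposite signs, the answer depends on a parity property of the ratio of speeds. The results are applied to a linear test problem and to the linearised Saint-Venant equations.

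## 1 Introduction

Our starting point is the $k\times k$ system

$$
\partial_tW+\Lambda\,\partial_xW+\Pi(x)W=0,\qquad 0<x<l,\quad t>0. \tag{1}
$$

Here $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_k\}$ is constant, with $\lambda_i>0$ for $i\le m$ and $\lambda_i<0$ for $i>m$. Write $W=[W^+,W^-]^\top$ accordingly. The incoming and outgoing traces

$$
W_{\rm in}=\begin{bmatrix}W^+(0,t)\\W^-(l,t)\end{bmatrix},\qquad W_{\rm out}=\begin{bmatrix}W^+(l,t)\\W^-(0,t)\end{bmatrix}
$$

are linked by a feedback with disturbance $b$:

$$
W_{\rm in}=KW_{\rm out}+Mb(t),\qquad K=\begin{bmatrix}0&K^-\\K^+&0\end{bmatrix}, \tag{2}
$$

where $K$ and $M$ are constant. Time splitting with step $h$ replaces (1) by

$$
\partial_t\widetilde W+\Lambda\partial_x\widetilde W=0\ \text{ on }(nh,(n+1)h),\qquad \widetilde W(\cdot,nh)=W^n,\qquad W^{n+1}=E_h\widetilde W(\cdot,(n+1)h). \tag{3}
$$

The transport step carries the boundary conditions (2), and $E_h(x)$ approximates $e^{-h\Pi(x)}$.

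Such systems describe open channels, gas pipes and transmission lines, and their stability is commonly proved with diagonally weighted $L^2$-Lyapunov functions [5]. For $k=2$, Bastin and Coron [6] characterised the existence of such a function by a Riccati equation. Sharp stability results for unsplit $2\times2$ systems can be found in [7, 8]. Discrete Lyapunov functions were studied in [3, 4]. Weldegiyorgis and Banda [1, 2] split the system, apply the upwind scheme to the transport step, and obtain sufficient conditions for ISS. Splitting is known to converge on bounded time intervals [9], and general stability conditions for impulsive systems, a class that contains (3), are given in [10].

These results leave open a question that comes before any spatial discretisation: *which feedbacks remain stabilising after the splitting itself?* One might expect all of them to do so once $h$ is small. We prove the following instead.

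1. For all constant speeds and all steps up to the shortest crossing time, the powers of the split operators for $K$ and $-K$ have equal norms (Theorem 1). If the ratios of the speeds are algebraically independent, uniform ISS requires (1) to be stable already with $K=0$ (Corollary 1).
2. Let $k=2$ and let $\lambda_1/\lambda_2$ be transcendental. Then (3) is uniformly ISS if and only if (1) is stable, with a common decay rate, for all complex gains whose moduli do not exceed those of $K$ (Theorem 2). Proposition 1 turns this into an explicit test. Sufficiency holds for every ratio.
3. Let $k=2$, let both gains be non-zero, and let the off-diagonal entries of $\Pi$ have a positive product. Then the conditions of [1, Theorem 1] are necessary and sufficient for uniform ISS of (3), with one exception. The exception occurs when the gains have opposite signs and $\lambda_1/\lambda_2$ is a root of an integer polynomial with odd coefficient sum, and in that case necessity does fail (Theorem 3). Thus the speeds $(3,-1)$ and $(2,-1)$ behave differently.

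The cause is a resonance. Between two source steps, two families of waves drift apart by $(\lambda_1-\lambda_2)h$. Waves with this period therefore interact as strongly as constants do, but they are reflected with different phases.

Split-step resonances are known for the nonlinear Schrödinger equation [11]. The use of Kronecker's theorem to produce phases follows the Hale–Silkowski theory of difference equations [12, Chapter 9]. The proof of Theorem 1 adapts the invariance of weighted shift operators under group characters [13]. Proposition 1 rests on the exactness of diagonal scaling for two uncertainty blocks [14], with a scaling that here does not depend on the frequency.

Section 2 contains the definitions and the results on the unsplit system. The split system is analysed in Section 3. Section 4 treats the two computed examples of [1], and Section 5 concludes.

## 2 Preliminaries and analytical results

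We work in $H=L^2((0,l);\mathbb C^k)$. The given feedback is real, but complex feedbacks of the form (2) are used for comparison. The following assumptions are in force throughout.

- **A1.** $\Lambda$ is constant, and $\Pi$ is real and continuous on $[0,l]$.
- **A2.** $E_h$ is real and continuous in $x$, and $E_h=I-h\Pi+o(h)$ uniformly on $[0,l]$.
- **A3.** $b$ is measurable and locally bounded, and $0<h\le l/\max_i|\lambda_i|$.

Assumption A2 covers the exact source step and the explicit and implicit Euler steps. Let $\mathcal T_K(t)$ be the transport semigroup with $W_{\rm in}=KW_{\rm out}$. For $b=0$, one step of (3) is the operator $S_K=E_h\mathcal T_K(h)$.

**Definition 1 (Uniform ISS).** System (3) is *uniformly ISS* if there are $h_0,\eta,C_1,C_2>0$ such that

$$
\|W^n\|^2\le C_1e^{-\eta nh}\|W^0\|^2+C_2\sup_{0\le t\le nh}|b(t)|^2
$$

for all $h\le h_0$, $n\ge0$, $W^0\in H$ and $b$.

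**Definition 2 (Growth rates).** Let $b=0$.

- $\omega(K)$ is the growth bound of the semigroup defined by (1)–(2).
- $\omega_h(K)=\lim_{n\to\infty}(nh)^{-1}\log\|S_K^n\|$.
- $\omega_{\rm split}(K)$ is the infimum of all $\sigma$ for which $\|S_K^n\|\le Ce^{\sigma nh}$ holds, with a single $C$, for all $n$ and all sufficiently small $h$.

Clearly $\limsup_{h\to0}\omega_h\le\omega_{\rm split}$. Replacing $(\Pi,E_h)$ by $(\Pi+\sigma I,e^{-\sigma h}E_h)$ subtracts $\sigma$ from all three rates. We call this operation a *shift*.

**Lemma 1.**

(a) For each $T$ there is $C_T$ such that, for small $h$ and $nh\le T$,

$$
\|W^n\|^2+\int_0^{nh}|W_{\rm out}|^2dt\le C_T\Big(\|W^0\|^2+\int_0^{nh}|b|^2dt\Big).
$$

The corresponding estimate holds for (1)–(2).

(b) If $\|S_K^n\|\le Ce^{\sigma nh}$ for all $n$ along a sequence $h\to0$, then $\omega(K)\le\sigma$.

(c) System (3) is uniformly ISS if and only if $\omega_{\rm split}(K)<0$. This holds if, for some $T>0$ and some equivalent norm on $H$, we have $\limsup_{h\to0}\|S_K^{\lceil T/h\rceil}\|<1$.

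**Proof.** (a) Let $\mathcal L=\sum_i\int p_i|w_i|^2dx$, with $p_i=e^{\mu x}/\lambda_i$ for $i\le m$ and $p_i=e^{\mu(l-x)}/|\lambda_i|$ for $i>m$. Along (1), and along a transport step,

$$
\mathcal L'\le C_\mu\mathcal L+|W_{\rm in}|^2-e^{\mu l}|W_{\rm out}|^2. \tag{4}
$$

A source step multiplies $\mathcal L$ by at most $1+Ch$. Choose $e^{\mu l}\ge2\|K\|^2+1$ and apply Gronwall's lemma.

(b) On the domain of the generator of (1)–(2), the quotient $(S_K-I)/h$ converges strongly to that generator. Chernoff's product formula [15, Section III.5] then shows that $S_K^n$ converges strongly to the semigroup at time $t$ when $h\to0$ and $nh\to t$. The bound passes to the limit.

(c) Necessity follows by taking $b=0$. For sufficiency, cut $b$ into pieces lasting $\lceil1/h\rceil$ steps. By (a), each piece produces a state of norm at most $C\sup|b|$, which then decays exponentially. These contributions form a geometric series. The last assertion follows from (a) by iteration. ∎

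In the rest of this section $k=2$, $\lambda_2<0<\lambda_1$, $\Pi=[\gamma_{ij}]$, and the entries of $K$ are $\kappa_{12},\kappa_{21}$. Define

$$
\omega_*(K)=\sup\{\omega(K'):\ \kappa'_{12},\kappa'_{21}\in\mathbb C,\ |\kappa'_{12}|\le|\kappa_{12}|,\ |\kappa'_{21}|\le|\kappa_{21}|\}.
$$

The matrices $K'$ occurring here are the products $\Theta K$, where $\Theta$ is a diagonal contraction.

Let $\Phi(s)=[\Phi_{ij}(s)]$ be the value at $x=l$ of the matrix solution of $\Lambda\partial_x\Phi=-(s+\Pi)\Phi$ that equals $I$ at $x=0$. By Liouville's formula,

$$
\det\Phi(s)=\exp\Big(-\int_0^l\Big(\frac{s+\gamma_{11}}{\lambda_1}+\frac{s+\gamma_{22}}{\lambda_2}\Big)dx\Big). \tag{5}
$$

Hence there is an entire function $\psi$ with $\psi^2=\kappa_{12}\kappa_{21}\det\Phi$. Put

$$
G=\frac1{\Phi_{22}}\begin{bmatrix}\det\Phi&\Phi_{12}\\-\Phi_{21}&1\end{bmatrix},\qquad 
\Psi=\frac1{\Phi_{22}}\begin{bmatrix}-\kappa_{12}\Phi_{21}&\psi\\ \psi&\kappa_{21}\Phi_{12}\end{bmatrix}.
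$$

The matrix $G$ is the transfer function of (1) from $W_{\rm in}$ to $W_{\rm out}$. The matrices $\Psi$ and $KG$ have the same diagonal and the same product of off-diagonal entries.

By Lemma 1(a), equation (1) with input $W_{\rm in}$ and output $W_{\rm out}$ is a well-posed linear system. We use three standard consequences [16]. First, $G$ is bounded and holomorphic on $\operatorname{Re}s\ge\sigma$ for every $\sigma>\omega(0)$. Second, if $\omega(0)<0$, then

$$
\|W(\cdot,t)\|+\|W_{\rm out}\|_{L^2(0,t)}\le C\big(\|W(\cdot,0)\|+\|W_{\rm in}\|_{L^2(0,t)}\big) \tag{6}
$$

with $C$ independent of $t$. Third, in that case the input–output map for zero initial state is the Fourier multiplier $G(\mathrm iy)$.

**Proposition 1.** The following statements are equivalent.

(i) $\omega_*(K)<0$.

(ii) $\omega(0)<0$ and $\sup_{y\in\mathbb R}\|\Psi(\mathrm iy)\|<1$.

(iii) $\omega(0)<0$, and $\beta:=\sup_{y\in\mathbb R}\|DKG(\mathrm iy)D^{-1}\|<1$ for some constant positive diagonal matrix $D$.

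**Proof.** (i)⇒(ii). Fix $\sigma$ with $\omega_*<\sigma<0$. Then $\omega(0)<\sigma$. Suppose that $r=\|\Psi(s)\|\ge1$ at a point with $\operatorname{Re}s\ge\sigma$. Since $\Psi(s)$ is complex symmetric, Takagi's factorisation gives a unit vector $z$ with $\Psi(s)z=r\bar z$. Choose a diagonal unitary $\Theta$ with $\Theta\bar z=z$. Then

$$
\det\big(I-r^{-1}\Theta KG(s)\big)=\det\big(I-r^{-1}\Theta\Psi(s)\big)=0.
$$

So $s$ is an eigenvalue for the feedback $r^{-1}\Theta K$, which contradicts $\omega_*<\sigma$. Thus $\|\Psi\|\le1$ on $\operatorname{Re}s\ge\sigma$.

Applying (4) to solutions $e^{st}W(x)$ gives $\|G(s)\|^2\le e^{-\mu l}$ whenever $2\operatorname{Re}s\ge C_\mu$. Hence $\|\Psi\|\le1/2$ on some vertical line in the right half-plane. The three-lines theorem now yields (ii).

(ii)⇒(iii). The off-diagonal entries of $KG$ are $\kappa_{12}/\Phi_{22}$ and $\kappa_{21}\det\Phi/\Phi_{22}$. By (5), $|\det\Phi(\mathrm iy)|$ does not depend on $y$. If $\kappa_{12}\kappa_{21}\ne0$, a single $D$ therefore equalises their moduli for all $y$. Then $DKG(\mathrm iy)D^{-1}$ is conjugate to $\Psi(\mathrm iy)$ by a diagonal unitary matrix. If $\kappa_{12}\kappa_{21}=0$, then $KG$ is triangular with diagonal part $\Psi$, and $D$ can make the remaining entry uniformly small.

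(iii)⇒(i). By Cauchy's estimates, $G$ is uniformly continuous near the imaginary axis. So (iii) survives a shift by $-\eta$ for some $\eta>0$. For the shifted system with any feedback $K'=\Theta K$, $\|\Theta\|\le1$, superposition gives

$$
\|DW_{\rm in}\|_{L^2(0,t)}\le\beta\|DW_{\rm in}\|_{L^2(0,t)}+C\|W(\cdot,0)\|. \tag{7}
$$

By (6), its solutions are bounded. Hence $\omega(K')\le-\eta$ for the original system. ∎

For $k=2$, the hypotheses of [1, Theorem 1] take the following form.

**(L)** There are a positive $C^1$ weight $P=\operatorname{diag}\{p_1,p_2\}$ and a number $\xi>0$ such that $Q=-\Lambda P'+\Pi^\top P+P\Pi$ is positive definite on $[0,l]$ and

$$
(1+\xi)\kappa_{12}^2\lambda_1p_1(0)\le|\lambda_2|p_2(0),\qquad (1+\xi)\kappa_{21}^2|\lambda_2|p_2(l)\le\lambda_1p_1(l). \tag{8}
$$

The next lemma is essentially the Riccati criterion of [6]. We include a proof because the weight constructed in it is needed later. Assume that

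$$
\gamma_{12}(x)\gamma_{21}(x)>0\ \text{ on }[0,l],\qquad \kappa_{12}\kappa_{21}\ne0. \tag{9}
$$

Replacing $w_2$ by $-w_2$ if necessary, we then take $\gamma_{12},\gamma_{21}<0$. This leaves $\kappa_{12}\kappa_{21}$ unchanged. We write $|K|$ for the entrywise modulus of $K$.

**Lemma 2.** Under (9), $\omega_*(K)$ is the unique real $s$ for which the solution of

$$
\rho'=\frac{|\gamma_{12}|}{\lambda_1}+\frac{|\gamma_{21}|}{|\lambda_2|}\rho^2-\Big(\frac{s+\gamma_{11}}{\lambda_1}+\frac{s+\gamma_{22}}{|\lambda_2|}\Big)\rho,\qquad\rho(0)=|\kappa_{12}|, \tag{10}
$$

exists on $[0,l]$ and satisfies $|\kappa_{21}|\rho(l)=1$. Moreover, (L) holds if and only if $\omega_*(K)<0$.

**Proof.** The solution of (10) stays positive. Set $\rho(l)=\infty$ if it blows up. By comparison, $\rho(l)$ decreases from $\infty$ to $0$ as $s$ runs through $\mathbb R$, strictly where it is finite. It does so continuously, as the equation for $\arctan\rho$ shows. So the required $s$ exists and is unique.

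Equation (10) governs the quotient $\varphi_1/\varphi_2$ of a solution of $\Lambda\varphi'+(s+\Pi)\varphi=0$. We thus obtain a strictly positive eigenfunction $\varphi$ for the feedback $|K|$, and $s\le\omega_*$. Put

$$
\alpha_1=\frac{|\gamma_{12}|\varphi_2}{\lambda_1\varphi_1},\qquad \alpha_2=\frac{|\gamma_{21}|\varphi_1}{|\lambda_2|\varphi_2},\qquad p(x)=\exp\int_0^x(\alpha_1-\alpha_2),\qquad p_i=\frac{p}{|\lambda_i|\varphi_i^2}.
$$

With this weight, (8) holds with equality for $\xi=0$, and differentiation gives

$$
W^*QW=-2s\,W^*PW+p(\alpha_1+\alpha_2)\Big|\frac{w_1}{\varphi_1}-\frac{w_2}{\varphi_2}\Big|^2. \tag{11}
$$

Hence $\mathcal L=\int W^*PW\,dx$ satisfies $\mathcal L'\le2s\mathcal L$ for every feedback in the definition of $\omega_*$. Therefore $\omega_*=s$.

If $s<0$, then $Q$ is positive definite. Multiplying $p_1$ by $e^{\mu(x-l/2)}$ with small $\mu>0$ preserves this and gives (8) with $\xi=e^{\mu l/2}-1$. Conversely, (L) involves only the moduli of the gains. It therefore gives a common decay rate for all feedbacks in the definition of $\omega_*$. ∎

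## 3 Time splitting and stabilisation with boundary disturbances

We first show that the split system has symmetries which (1) lacks. They give lower bounds for $\omega_{\rm split}$. We then prove matching upper bounds for $k=2$.

**Definition 3.** A step $h$ is *non-exceptional* if $\lambda_1h/l$ does not belong to the field $\mathbb F=\mathbb Q(\lambda_2/\lambda_1,\dots,\lambda_k/\lambda_1)$. A real number is of *odd type* if it is a root of an integer polynomial whose coefficients have an odd sum. Otherwise it is of *even type*.

All but countably many steps are non-exceptional. Transcendental numbers are of even type. By Gauss's lemma, the type of an algebraic number is the parity of the coefficient sum of its primitive minimal polynomial. In particular, a reduced fraction is of even type exactly when its numerator and denominator are both odd.

**Theorem 1 (Invariance).** The identity $\|S_{K'}^n\|=\|S_K^n\|$ holds for all $n$ in each of the following cases.

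(a) $K'=-K$, with any speeds and any step allowed by A1–A3.

(b) $K'=D_1KD_2$ with $D_1,D_2$ diagonal and unitary, if $\lambda_2/\lambda_1,\dots,\lambda_k/\lambda_1$ are algebraically independent over $\mathbb Q$ and $h$ is non-exceptional.

(c) $k=2$ and $K'=|K|$, if $K$ is real, $\lambda_1/\lambda_2$ is of even type and $h$ is non-exceptional.

**Proof.** *Step 1: modulated waves.* Let $x_i=0$ for $i\le m$ and $x_i=l$ for $i>m$. By A3, a characteristic is reflected at most once in a step. Hence

$$
\mathcal T_K(h)=\mathcal T_0(h)+\sum_{\lambda_i\lambda_j<0}K_{ij}R_{ij},
$$

where the only non-zero component of $R_{ij}W$ is

$$
(R_{ij}W)_i(x)=\mathbf 1_{\{|x-x_i|<|\lambda_i|h\}}\;w_j\Big(x_i+\frac{\lambda_j}{\lambda_i}(x-x_i)-\lambda_jh\Big).
$$

Let $e_\theta$ denote multiplication by $e^{\mathrm i\theta x}$. It commutes with $E_h$, and

$$
\mathcal T_0(h)e_\theta=e^{-\mathrm i\theta h\Lambda}e_\theta\mathcal T_0(h),\qquad 
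R_{ij}e_\theta=e^{\mathrm i\theta[(1-\lambda_j/\lambda_i)x_i-\lambda_jh]}\,e_{\theta\lambda_j/\lambda_i}R_{ij}. \tag{12}
$$

Let $\Gamma$ be the multiplicative group generated by the ratios $\lambda_j/\lambda_i$, regarded as a discrete group. Suppose that, along a sequence $\theta\to\infty$ and for every $r\in\Gamma$,

$$
e^{\mathrm i\theta r\lambda_jh}\to1\quad(1\le j\le k),\qquad e^{\mathrm i\theta r(1-\lambda_j/\lambda_i)l}\to\zeta_{ij}\quad(j\le m<i), \tag{13}
$$

with $\zeta_{ij}$ independent of $r$. Put $\zeta_{ij}=1$ for $i\le m<j$, and define an operator on $\ell^2(\Gamma;H)$ by

$$
(\mathcal SF)_r=E_h\Big(\mathcal T_0(h)F_r+\sum\zeta_{ij}K_{ij}R_{ij}F_{r\lambda_i/\lambda_j}\Big).
$$

For finitely supported $F$, let $Z_\theta F=\sum_re_{\theta r}F_r\in H$. The Riemann–Lebesgue lemma gives $\|Z_\theta F\|\to\|F\|$. Relations (12) and (13) give $\|S_KZ_\theta F-Z_\theta\mathcal SF\|\to0$. Since $\mathcal SF$ is again finitely supported, we may iterate, and we obtain $\|\mathcal S^n\|\le\|S_K^n\|$.

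The Fourier transform $\widehat F(\chi)=\sum_r\chi(r)F_r$, where $\chi$ runs through the unitary characters of $\Gamma$, turns $\mathcal S$ into multiplication by $S_{K^\chi}$. Here

$$
K^\chi_{ij}=\chi(\lambda_j/\lambda_i)\,\zeta_{ij}K_{ij}.
$$

This multiplier is norm-continuous in $\chi$, and Haar measure has full support. Consequently

$$
\|S_{K^\chi}^n\|\le\|\mathcal S^n\|\le\|S_K^n\|\quad\text{for every }\chi. \tag{14}
$$

*Step 2: choice of phases.* We use Kronecker's theorem in the following form. Let $y_a$ be countably many real numbers and let $z_a$ be numbers of modulus one. Suppose that every finite integer relation $\sum c_ay_a=0$ implies $\prod z_a^{c_a}=1$. Then there is a sequence $\theta\to\infty$ along which $e^{\mathrm i\theta y_a}\to z_a$ for all $a$.

For (a), take all limits in (13) equal to $1$, and let $\chi(r)=\operatorname{sgn}r$. Then $K^\chi=-K$.

If $h$ is non-exceptional, then $\lambda_1h\mathbb F\cap l\mathbb F=\{0\}$. The first family of limits in (13) therefore places no restriction on the second.

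In case (b), the elements of $\Gamma$ are linearly independent over $\mathbb Q$. For any character $\chi'$ we can thus arrange that $e^{\mathrm i\theta rl}\to\chi'(r)$, which gives $\zeta_{ij}=\chi'(\lambda_i/\lambda_j)$. The two blocks of $K$ are then multiplied entrywise by the values at $\lambda_j/\lambda_i$ of the independent characters $\chi$ and $\chi/\chi'$. Since $\Gamma$ is free abelian of rank $k-1$, such values can be prescribed as $z_j/z_i$ with arbitrary unimodular $z_1,\dots,z_k$. In each block the row and column indices are disjoint, so every matrix $D_1KD_2$ is obtained.

In case (c), $\Gamma$ consists of the powers of $q=\lambda_1/\lambda_2$. Every relation $\sum c_aq^a=0$ has an even coefficient sum, so we may take $\zeta_{21}=-1$. Together with (a), this gives all changes of sign.

In each case the transformations obtained form a group. Applying (14) to the inverse transformation gives equality. ∎

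**Corollary 1.** Let the ratios of the speeds be algebraically independent, as in Theorem 1(b). Then $\omega_{\rm split}(K)\ge\omega(D_1KD_2)$ for all diagonal contractions $D_1,D_2$. In particular, if (1) is not exponentially stable with $K=0$, then no feedback (2) makes (3) uniformly ISS.

**Proof.** The operator $S_{D_1KD_2}^n$ is a polynomial in the entries of $D_1$ and $D_2$. For non-exceptional $h$, Theorem 1(b) and the maximum principle give $\|S_{D_1KD_2}^n\|\le\|S_K^n\|$. Apply Lemma 1(b). ∎

From now on $k=2$, $q=\lambda_1/\lambda_2$ and $\delta=(\lambda_1-\lambda_2)h$. The upper bound rests on the fact that, in the absence of reflections, resonant waves do no worse than solutions of (1).

Extend $\Pi$ by $0$ and $E_h$ by $I$ outside $[0,l]$. On $L^2(\mathbb R;\mathbb C^2)$, let $U(t)$ be the solution operator of (1), and let $V_h$ be one split step.

**Lemma 3.** Let $A$ and $B$ be bounded, uniformly continuous matrix functions on $\mathbb R$, and let $T>0$. Then

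$$
\|AV_h^nB\|\le\|AU(nh)B\|+o(1)\qquad(h\to0),
$$

uniformly for $nh\le T$.

**Proof.** For $\tau\in(0,\delta)$, call the points $(\tau+\lambda_1nh+j\delta,\,nh)$, $j\in\mathbb Z$, the *nodes of row $n$*. Both characteristics issuing from a node meet nodes of the next row. The values of a split solution at the nodes therefore evolve independently of all other values.

Let $J_n^\tau f$ be the step function which, on the interval of length $\delta$ centred at a node of row $n$, equals the value of $f$ at that node. It is defined for almost every $\tau$, and

$$
\frac1\delta\int_0^\delta\|J_n^\tau f\|^2d\tau=\|f\|^2. \tag{15}
$$

We claim that

$$
\|J_n^\tau V_h^nf-U(nh)J_0^\tau f\|\le o(1)\,\|J_0^\tau f\| \tag{16}
$$

uniformly in $\tau$, $f$ and $nh\le T$. To prove this, normalise $\|J_0^\tau f\|=1$. Then $\|J_n^\tau V_h^nf\|\le(1+Ch)^n\le C_T$.

In the coordinates $(x-\lambda_1t,x-\lambda_2t)$, the nodes form a square lattice of mesh $\delta$. Tile the plane by the squares centred at the nodes. A tile has area $h\delta$ in the $(x,t)$-plane, and a characteristic crosses it in time $h$. The line $t=nh$ runs along diagonals of the tiles of row $n$.

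On each tile, let $\widehat W$ be the value at its node just before the source step, and let $\widehat\Pi$ be the value of $(I-E_h)/h$ at its node. In row $0$, use the value of $f$ and $\widehat\Pi=0$ instead. Let $Z$ solve

$$
\partial_tZ+\Lambda\partial_xZ=-\widehat\Pi\widehat W,\qquad Z(\cdot,0)=J_0^\tau f.
$$

By induction along characteristics, each component of $Z$ enters a tile with the nodal value before the source step and leaves it with the value after that step. Thus

$$
|Z-\widehat W|\le Ch|\widehat W|,\qquad\|Z(\cdot,nh)-J_n^\tau V_h^nf\|\le C_Th.
$$

Moreover,

$$
\partial_tZ+\Lambda\partial_xZ+\Pi Z=\Pi(Z-\widehat W)+(\Pi-\widehat\Pi)\widehat W. \tag{17}
$$

Call a tile *bad* if it lies in row $0$ or meets one of the lines $x=0$, $x=l$. On all other tiles, $\Pi-\widehat\Pi=o(1)$. A chain of nodes along a characteristic of the first family contains a bounded number of centres of bad tiles. On such a chain, the Cauchy–Schwarz inequality gives

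$$
\max|\widehat w_1|^2\le2|f(\text{first node})|^2+C_Th\sum_{\text{chain}}|\widehat W|^2.
$$

Multiply by $h\delta$ and sum over the chains. This shows that the integral of $|\widehat w_1|^2$ over the bad tiles is $O(h)$. The same argument applies to $\widehat w_2$ along the second family. The right-hand side of (17) is therefore $o(1)$ in $L^2(\mathbb R\times(0,T))$, and Duhamel's formula proves (16).

By uniform continuity, $A$ and $B$ commute with the sampling operators up to a relative error $o(1)$. Hence

$$
\|J_n^\tau AV_h^nBf-AU(nh)BJ_0^\tau f\|\le o(1)\|J_0^\tau f\|.
$$

The lemma follows from (15). ∎

**Theorem 2 (Stability).** Let $k=2$. For all speeds, $\omega_{\rm split}(K)\le\omega_*(K)$. If $\lambda_1/\lambda_2$ is transcendental, then $\omega_{\rm split}(K)=\omega_*(K)$, and (3) is uniformly ISS if and only if

$$
\omega(0)<0\qquad\text{and}\qquad\sup_{y\in\mathbb R}\|\Psi(\mathrm iy)\|<1. \tag{18}
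$$

**Proof.** Assume first that $\omega_*<0$. We show that

$$
\limsup_{h\to0}\|S_K^{N}\|\le C_*,\qquad N=\lceil T/h\rceil, \tag{19}
$$

with $C_*$ independent of $T$.

A solution on $(0,l)$ with a prescribed incoming signal $W_{\rm in}=a$ is the restriction of a solution on $\mathbb R$. Indeed, extend the initial state by $w_1(x)=a_1(-x/\lambda_1)$ for $x<0$, by $w_2(x)=a_2((l-x)/\lambda_2)$ for $x>l$, and by zero otherwise. At time $t$, the outgoing signal on $(0,t)$ is stored in $w_1|_{x>l}$ and $w_2|_{x<0}$. This description holds for both (1) and (3).

By (6), $\sup_{t\ge0}\|U(t)\|<\infty$. Lemma 3 with $A=B=I$ now gives, for the split system and $h\le h_0(T)$,

$$
\|W^N\|+\|W_{\rm out}\|_{L^2(0,Nh)}\le C\big(\|W^0\|+\|a\|_{L^2(0,Nh)}\big), \tag{20}
$$

with $C$ independent of $T$.

Take $D=\operatorname{diag}\{d_1,d_2\}$ and $\beta<1$ from Proposition 1, and fix $\beta'\in(\beta,1)$. Let $c(x)=\min\{1,\max\{0,x\}\}$, and put

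$$
\begin{aligned}
A(x)&=|\Lambda|^{-1/2}\operatorname{diag}\{d_2\kappa_{21}\,c(x-l),\ d_1\kappa_{12}\,c(-x)\},\\
B(x)&=|\Lambda|^{1/2}D^{-1}\operatorname{diag}\{c(-x),\ c(x-l)\}.
\end{aligned}
$$

The datum $Bf$ represents the zero state and an incoming signal with $\|Da\|_{L^2}\le\|f\|$. Also $\|AU(t)Bf\|\le\|DKW_{\rm out}\|_{L^2(0,t)}$. Thus $\|AU(t)B\|\le\beta$ for every $t$.

Now consider the split system with zero initial state and an input supported in $(0,Nh)$. Delay the input by $n_0=\lceil1/(h\min|\lambda_i|)\rceil$ steps, which delays the output by the same amount, and run the system for $N+2n_0$ steps. The input is then stored initially where the cut-offs in $B$ equal $1$. The part of the output corresponding to $(0,Nh)$ is stored finally where the cut-offs in $A$ equal $1$. For small $h$, Lemma 3 gives

$$
\|DKW_{\rm out}\|_{L^2(0,Nh)}\le\beta'\|Da\|_{L^2(0,Nh)}. \tag{21}
$$

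Close the loop by setting $a=KW_{\rm out}$. By superposition, (20) and (21) give $\|Da\|\le\beta'\|Da\|+C\|W^0\|$, as in (7). A second use of (20) proves (19).

For any $\epsilon>0$ we can choose $T$ with $C_*e^{-\epsilon T}<1$. Lemma 1(c), applied after a shift by $\epsilon$, gives $\omega_{\rm split}<\epsilon$. So $\omega_*<0$ implies $\omega_{\rm split}\le0$. Since this holds after every shift, $\omega_{\rm split}\le\omega_*$ in general.

If $q$ is transcendental, Corollary 1 gives the opposite inequality. Criterion (18) follows from Proposition 1 and Lemma 1(c). ∎

**Remark 1.** Criterion (18) can be strictly weaker than (L). Suppose that $\kappa_{12}=0$ and that $\gamma_{12}$ is the only non-zero entry of $\Pi$. Then (18) reads

$$
|\kappa_{21}|\max_{y\in\mathbb R}\Big|\int_0^l\gamma_{12}(x)e^{\mathrm iyx}dx\Big|<\lambda_1.
$$

Condition (L) implies (18) and is unchanged when $\gamma_{12}$ is replaced by $|\gamma_{12}|$. It therefore requires $|\kappa_{21}|\int_0^l|\gamma_{12}|\,dx<\lambda_1$, which is more restrictive if $\gamma_{12}$ changes sign.

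Under (9), we can treat every ratio of speeds and also obtain growth at a fixed step.

**Theorem 3 (Necessity of the Lyapunov conditions).** Let $k=2$ and assume (9).

(a) If $\kappa_{12}\kappa_{21}>0$, then $\lim_{h\to0}\omega_h(K)=\omega_{\rm split}(K)=\omega_*(K)$.

(b) If $\kappa_{12}\kappa_{21}<0$ and $\lambda_1/\lambda_2$ is of even type, the same holds with the limit taken over non-exceptional steps.

(c) If $\kappa_{12}\kappa_{21}<0$ and $\lambda_1/\lambda_2$ is of odd type, then $\omega_{\rm split}(K)<\omega_*(K)$.

In cases (a) and (b), system (3) is uniformly ISS if and only if (L) holds. In case (c), the system shifted by $\omega_*(K)$ is uniformly ISS although it violates (L).

**Proof.** The last two assertions follow from (a)–(c) and Lemmas 1(c) and 2. We use the functions $\varphi,\alpha_i,p$ from the proof of Lemma 2.

*Parts (a) and (b).* By Theorems 1 and 2, it suffices to show that $\liminf_{h\to0}\omega_h(|K|)\ge\omega_*$. For small $\mu>0$, let $v=[e^{\mu(x-l/2)}\varphi_1,\varphi_2]^\top$. Componentwise,

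$$
-\Lambda v'-\Pi v\ge(\omega_*-C\mu)v,\qquad v_1(0)<|\kappa_{12}|v_2(0),\qquad v_2(l)<|\kappa_{21}|v_1(l).
$$

For small $h$ we have $\mathcal T_{|K|}(h)v\ge v-h\Lambda v'-o(h)$ uniformly. This is Taylor's formula away from the reflected layers, and within them it follows from the strict inequalities. The entries of $E_h$ are non-negative for small $h$. Hence $S_{|K|}$ preserves positivity and

$$
S_{|K|}v\ge\big(1+(\omega_*-C\mu)h-o(h)\big)v.
$$

Iterate this inequality, let $h\to0$, and then let $\mu\to0$.

*Part (c).* After a shift, $\omega_*=0$. Reversing the coefficients of the polynomial in Definition 3, fix integers $c_0,\dots,c_d$ such that

$$
\sum_{r=0}^dc_rq^{-r}=0,\qquad\sum_{r=0}^dc_r\ \text{ is odd}. \tag{22}
$$

Fix $T$ large enough for the covering arguments in Steps 3 and 4. It depends only on $l$, $\Lambda$ and $d$. Put $N=\lceil T/h\rceil$ and

$$
Y=\Big[\frac{w_1}{\varphi_1},\frac{w_2}{\varphi_2}\Big]^\top,\qquad \mathcal E(Y)=\int_0^lp\Big(\frac{|Y_1|^2}{\lambda_1}+\frac{|Y_2|^2}{|\lambda_2|}\Big)dx.
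$$

Suppose that $\omega_{\rm split}\ge0$. By Lemma 1(c), along a sequence $h\to0$ there are undisturbed split solutions with

$$
\mathcal E(Y^0)=1,\qquad\mathcal E(Y^N)\ge1-o(1). \tag{23}
$$

*Step 1: the dissipation tends to zero.* Let $\mathcal R(t)$ be the transport group with gains $\varepsilon_1=\operatorname{sgn}\kappa_{12}$ and $\varepsilon_2=\operatorname{sgn}\kappa_{21}$. It conserves $|Y_i|^2dx/|\lambda_i|$ along reflected characteristics, and so is uniformly bounded. Put

$$
X^n=\mathcal R(h)Y^n,\qquad\nu_n=\|W_{\rm out}\|_{L^2(nh,(n+1)h)}.
$$

The part of $X^n$ reflected during the step has norm at most $C\nu_n$. By Lemma 1(a), $\sum_{n<N}\nu_n^2\le C$, so that $h\sum_{n<N}\nu_n=O(\sqrt h)$.

In the variable $Y$, the transport step produces $X_i^n$ times a factor. This factor is $1-h\lambda_i\varphi_i'/\varphi_i+o(h)$ outside the reflected layer and $1+O(h)$ inside it. Using A2 and $\Lambda\varphi'+\Pi\varphi=0$, we obtain, in $L^2$,

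$$
Y^{n+1}=X^n+h(X_2^n-X_1^n)\begin{bmatrix}\lambda_1\alpha_1\\\lambda_2\alpha_2\end{bmatrix}+o(h)+O(h\nu_n). \tag{24}
$$

Comparing the values of $p$ at the two ends of each characteristic gives

$$
\mathcal E(X^n)-\mathcal E(Y^n)=h\int_0^lp'\big(|X_1^n|^2-|X_2^n|^2\big)dx+o(h)+O(h\nu_n^2).
$$

Since $p'=p(\alpha_1-\alpha_2)$, these two formulas yield

$$
\mathcal E(Y^{n+1})-\mathcal E(Y^n)=-h\int_0^lp(\alpha_1+\alpha_2)|X_1^n-X_2^n|^2dx+o(h)+O(h\nu_n).
$$

All error terms are uniform for $n<N$. Summing and using (23), we find that $h\sum_{n<N}\|X_1^n-X_2^n\|^2\to0$. By (24), it follows that

$$
\max_{n\le N}\|Y^n-\mathcal R(nh)Y^0\|\to0.
$$

*Step 2: reduction to free waves.* For $t\in\mathbb R$, write $\mathcal R(t)Y^0=[f(x-\lambda_1t),g(x-\lambda_2t)]^\top$, where $f$ and $g$ depend on $h$. The boundary conditions read

$$
f(qy)=\varepsilon_1g(y),\qquad g(l+y)=\varepsilon_2f(l+qy).
$$

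Because $\varepsilon_1\varepsilon_2=-1$, they imply

$$
g(y)=\varepsilon_1f(qy),\qquad f(y+L)=-f(y),\qquad L=(1-q)l. \tag{25}
$$

Let $\|\cdot\|_{\rm per}$ denote the $L^2$-norm over one antiperiod, of length $L$ for $f$ and $L/|q|$ for $g$. Translations preserve these norms. By (23), $\|f\|_{\rm per}$ stays away from zero. With $I_n=(0,l)-\lambda_1nh$, Step 1 gives

$$
h\sum_{n=1}^N\epsilon_n^2\to0,\qquad\text{where }\ \epsilon_n=\|f-g(\cdot+n\delta)\|_{L^2(I_n)}.
$$

Call $n$ *good* if $\epsilon_n\le(h\sum_j\epsilon_j^2)^{1/4}$. All but $o(1/h)$ indices are good.

*Step 3: $f$ and $g$ are close.* Fix $t\in(0,T/2)$ and let $0\le j\le l/(4\lambda_1h)$. There is an index $n$ such that $n$ and $n+j$ are both good and $nh=t+o(1)$, uniformly in $j$. Comparing the two estimates on $I_n\cap I_{n+j}$ shows that

$$
\|g(\cdot+j\delta)-g\|_{L^2(|\lambda_2|t+(l/4,\,l/2))}\to0.
$$

For large $T$, finitely many of these intervals cover an antiperiod of $g$. Thus $\|g(\cdot+j\delta)-g\|_{\rm per}\to0$ uniformly for the stated $j$. A bounded number of applications of the triangle inequality extends this to all $0\le j\le N$.

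It follows that $\|f-g\|_{L^2(I_n)}\to0$ uniformly for good $n$. A bounded number of these intervals covers $(-\lambda_1T/2,0)$. Hence

$$
\|f-g\|_{L^2(-\lambda_1T/2,\,0)}\to0. \tag{26}
$$

*Step 4: parity.* We claim that

$$
\|f(\cdot+Lq^{-r})+f\|_{\rm per}\to0,\qquad r=0,\dots,d. \tag{27}
$$

For $r=0$ this is (25). If (27) holds for some $r<d$, then (25) gives $\|g(\cdot+Lq^{-r-1})+g\|_{\rm per}\to0$. For large $T$, the interval in (26) contains an interval of length $L$ together with its translate by $Lq^{-r-1}$. We may therefore replace $g$ by $f$, which proves (27) for $r+1$.

Compose the translations in (27) with the integer multiplicities $c_r$. By (22), the total translation is zero and the total sign is $-1$. Hence $\|2f\|_{\rm per}\to0$, which contradicts Step 2. ∎

**Remark 2.** Strang splitting with exact source steps is conjugate to (3) by $e^{-h\Pi/2}$, so it has the same growth rates. Suppose next that the transport step is computed by a method that converges strongly as $\Delta x\to0$ with $h$ fixed. Any stability estimate that is uniform in $\Delta x$ then passes to (3), so the necessary conditions above apply to it. We make no such claim when $\Delta x$ and $h$ tend to zero together at a CFL number below one, where numerical viscosity acts on the resonant waves.

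## 4 Applications and results

### 4.1 A linear $2\times2$ system that is unstable for all small steps

Take the coefficients of the first test problem in [1], with a different feedback:

$$
l=1,\qquad\Lambda=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\Pi=\begin{bmatrix}0.3&-0.1\\-0.1&0.3\end{bmatrix},\qquad\kappa_{12}=\kappa_{21}=\kappa.
$$

The functions $u=w_1+w_2$ and $v=w_1-w_2$ satisfy

$$
\partial_tu+\partial_xv+0.2u=0,\qquad\partial_tv+\partial_xu+0.4v=0,
$$

with $v(0)=cu(0)$ and $v(1)=-cu(1)$, where $c=(\kappa-1)/(\kappa+1)$. The eigenvalues with $\operatorname{Re}s>-0.2$ therefore solve

$$
e^{2z}=\Big(\frac{c+Z}{c-Z}\Big)^2,\qquad z=\sqrt{(s+0.2)(s+0.4)},\qquad Z=\frac z{s+0.4}.
$$

Let $\kappa=-1.3$, so that $c=23/3$. Since $|Z|\le1$, every such eigenvalue has $\operatorname{Re}z\le\log1.3$. On the other hand, $\operatorname{Re}\sqrt{z_1z_2}\ge\sqrt{\operatorname{Re}z_1\operatorname{Re}z_2}$ for $z_1,z_2$ in the right half-plane. For $\operatorname{Re}s\ge-0.019$, this gives

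$$
\operatorname{Re}z\ge\sqrt{0.181\cdot0.381}>\log1.3.
$$

For these systems the growth bound is the supremum of the real parts of the eigenvalues [17]. Hence $\omega(K)\le-0.019$, and the balance law is ISS.

For $\kappa=1.3$, there is a real eigenvalue determined by $Z\tanh(z/2)=3/23$. Since $Z\tanh(z/2)\le(s+0.2)/2$, this eigenvalue exceeds $0.06$. Theorem 3(a) now shows that, for $\kappa=-1.3$,

$$
\omega(K)\le-0.019,\qquad\text{whereas}\qquad\omega_h(K)>0.06\quad\text{for every sufficiently small }h.
$$

This happens even when both substeps are solved exactly. It is consistent with [1], because this feedback violates (L).

### 4.2 Saint-Venant equations

The channel example in [1] has $l=1$ and $\lambda_{1,2}=3\pm\sqrt{19.62}$. We use the source coefficients given there, namely $\gamma_{11}=\gamma_{21}=0.0992$ and $\gamma_{12}=\gamma_{22}=0.2008$.

The ratio $\lambda_1/\lambda_2$ has the minimal polynomial $59z^2+318z+59$, whose coefficient sum is $436$. It is therefore of even type, and Theorem 3(a) or (b) applies to all non-zero gains. At $s=0$, equation (10) becomes

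$$
\rho'=(0.0992\rho-0.2008)\Big(\frac\rho{|\lambda_2|}-\frac1{\lambda_1}\Big),\qquad\rho(0)=|\kappa_{12}|.
$$

The split linearised model is uniformly ISS exactly when this solution exists on $[0,1]$ and $|\kappa_{21}|\rho(1)<1$. For the value $\kappa_{12}=0.5$ used in [1], separation of variables gives $\rho(1)\approx0.4688$. The sharp threshold for $|\kappa_{21}|$ is thus $1/\rho(1)\approx2.133$.

## 5 Conclusion

For constant speeds, time splitting changes the set of stabilising boundary feedbacks, and the change persists as the step tends to zero. The split system has the same growth rates for $K$ and $-K$. For $2\times2$ systems with a transcendental ratio of speeds, its uniform growth rate is the worst rate of the balance law over all complex gains of equal or smaller modulus. Under (9), the Lyapunov conditions of [1] are exact for the split system, except for gains of opposite signs combined with a ratio of odd type.

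Several cases remain open. We have not found the exact rate in Theorem 3(c), nor for a general source with an algebraic ratio of speeds. For $k\ge3$ we have proved only necessary conditions. Spatially varying speeds require another approach, since the characteristics then need not form a lattice.
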